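# The Fastest Convergence Rate Attainable From Inexact Data for Discrete-Time Linear Systems, and the Limits of Damped Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—The damped policy iteration of Li and Dong learns, from exact data, a gain whose closed-loop spectral radius is below a user-defined bound $1/\delta$. This paper determines how far the rate can be pushed when the recorded successor states carry an error of norm at most $\varepsilon$. The plant is controllable with controllability index $\nu$, the plant and a sufficiently rich set of samples are fixed, and $\varepsilon\to0$. First, we show that the best spectral radius that linear time-invariant controllers of any finite order can guarantee is $((\Gamma+o(1))\varepsilon)^{1/\nu}$. Here $\Gamma$ is the mean of the two largest singular values of an explicit matrix, and it is positive whenever the state matrix is nonsingular. Then, we prove that damped policy iteration works up to $\delta$ of order $\varepsilon^{-1/(2\nu)}$, and that its limiting gain has spectral radius $O(\delta^{-2})$. It therefore attains the optimal order whenever $\Gamma>0$. Finally, for single-input plants and generic records of minimal length, we construct errors that make its positivity test fail beyond that order of $\delta$.

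## I. Introduction

### A. Background

Policy iteration (PI) for the linear quadratic regulator has to start from a stabilizing gain [2]. One remedy is to multiply the plant by a small damping factor and raise the factor as the gain improves [3]–[5]. Li and Dong [1] give two off-policy algorithms of this kind, each working from a single record of data. They also propose to raise the factor to any $\delta>1$ [1, Remark 10]. This is a model-free form of exponential weighting [6], and it gives $\rho(A-BK)<1/\delta$.

### B. Motivation

For a controllable plant and exact data, nothing limits $\delta$. Measured data have finite accuracy, and fast closed loops are sensitive to errors. Two questions follow. What is the fastest rate that any design can guarantee from such data? How much of it is lost by the algorithms of [1], which fit value functions and never form a model?

### C. Related Work

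PI is known to tolerate small errors when the plant and cost are fixed [7], [8]. Here the damped plant changes as the error shrinks, so estimates uniform in $\delta$ are needed. The matrix S-lemma of van Waarde *et al.* [9] characterizes when all plants consistent with noisy data can be stabilized with a common quadratic Lyapunov function. Peregudin and Dinh [10] study minimal experiments for robust stabilization. Sample lower bounds for stabilization appear in [11], [12], and Quan and Wang [13] study the optimal transient at a prescribed rate.

The closest results come from robust control. A perturbation of size $\varepsilon$ typically moves the eigenvalues of a Jordan block of size $\nu$ by order $\varepsilon^{1/\nu}$ [14]. For real perturbations of a fixed matrix, the limiting spectral sets [15] and the stability radius [16] are known. Optimization over controllers has been carried out for one real parameter by conformal mapping [17], and for rank-one uncertainty by convex programming [18]. Data errors produce a full real matrix block. To our knowledge, the optimal rate for such a block has not been determined.

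Our proofs borrow the conformal mapping idea of [17], the disk-and-segment spectral set that appears in [15], and the controller realization of [19].

### D. Contribution

1. Theorem 1 gives the best guaranteed rate as $\varepsilon\to0$, with its exact constant, over linear time-invariant controllers of unrestricted finite order and gain. For single-input plants with nonsingular $A$, the optimum asymptotically tolerates at least twice the error of any design certified by a common quadratic Lyapunov function.
2. Theorem 2 improves the bound $1/\delta$ of [1] to $O(\delta^{-2})$ for the limiting gain, provided that $\varepsilon\delta^{2\nu}$ is small. When $\Gamma>0$, no such controller improves the resulting worst-case rate by more than a factor independent of $\varepsilon$.
3. Theorem 3 shows, for single-input plants and generic minimal records, that the positivity test of [1] can be made to fail once $\varepsilon\delta^{2\nu}$ is large.

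### E. Organization

Section II states the problem and recalls damped PI. Section III determines the optimal rate. Section IV analyzes damped PI with inexact data, and Section V constructs the failure example. Section VI evaluates the constants for the plant of [1], and Section VII concludes.

### F. Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\preceq$ is the semidefinite order. A contraction is a matrix of norm at most one. The $k$th Taylor coefficient of $f$ at zero is $f_k$. Subscripts $x$ and $u$ mark the state and input blocks of a matrix.

## II. Formulation and Preliminaries

### A. System and Problem Description

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.$$
Write $M=[A\ \ B]$ and $E=[I_n\ \ 0]$. For a gain $K$, let $L_K=[I_n\ \ {-K^T}]^T$ and $F_K=ML_K=A-BK$.

A record consists of samples $X_k=[x_k^T\ u_k^T]^T$ and successors $y_k=MX_k+w_k$, for $k=1,\dots,N$. Let $Z$ and $Y$ have columns $X_k$ and $y_k$. The errors satisfy
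$$\|Y-MZ\|\le\varepsilon. \tag{1}$$

**Assumption 1.** $(A,B)$ is controllable. Its controllability index $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$.

**Assumption 2.** The map $\mathcal X(S)=(X_k^TSX_k)_{k=1}^N$ is injective on symmetric matrices.

Controllability is natural here, since a nonzero uncontrollable eigenvalue already limits the rate. Assumption 2 is the rank condition of [1]. It implies that $Z$ has full row rank, so $\Pi=(ZZ^T)^{-1/2}$ exists.

A real plant $M'$ is *consistent* with $Y$ if $\|Y-M'Z\|\le\varepsilon$. Let $\hat M=YZ^T\Pi^2$. Then $(\hat M-M')Z$ is $Y-M'Z$ times an orthogonal projector. Hence every consistent plant has the form
$$M'=\hat M+\varepsilon\Omega\Pi,\qquad \Omega\text{ a real contraction}. \tag{2}$$
If $Y=MZ$, then $\hat M=M$ and every plant in (2) is consistent.

A *controller* $\mathcal C$ is a real, causal, finite-dimensional linear time-invariant system from $x$ to $u$. Let $r(\mathcal C,Y)$ be the largest closed-loop spectral radius over the consistent plants. Define
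$$r_*(\varepsilon)=\sup_{Y\text{ satisfying }(1)}\ \inf_{\mathcal C}\ r(\mathcal C,Y).$$
Any consistent plant could have produced the record, so the infimum bounds what every learning method can guarantee from $Y$.

*Objective:* For fixed $M$ and $Z$, determine $r_*(\varepsilon)$ as $\varepsilon\to0$ and compare it with damped PI.

### B. Damped Policy Iteration

Let $\bar Q=\operatorname{diag}(Q,R)\succ0$ and $Q_K=L_K^T\bar QL_K$. The $\mathcal Q$-learning algorithm of [1], with a prescribed rate, is as follows.

> **Algorithm 1** (damped PI [1])
>
> **Initialize:** Take $K^0=0$, $a\in(0,1)$, $\delta\ge1$, and $\gamma_0\in(0,1]$ with $\gamma_0\rho(A)<1$.
>
> **For** $j=0,1,2,\dots$:
>
> 1. With $K=K^j$ and $\gamma=\gamma_j$, let the symmetric matrix $H^j$ minimize
> $$\sum_k\big(X_k^T(H-\bar Q)X_k-\gamma^2y_k^TL_K^THL_Ky_k\big)^2. \tag{3}$$
> 2. Set $P^j=L_{K^j}^TH^jL_{K^j}$ and $K^{j+1}=(H^j_{uu})^{-1}H^j_{ux}$.
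> 3. With $\mu_j=\sigma_{\min}(Q_{K^{j+1}})/\|P^j-Q_{K^{j+1}}\|\in(0,\infty]$, set
> $$\gamma_{j+1}=\min\big\{\delta,\ \gamma_j\big(1-a+a\sqrt{1+\mu_j}\big)\big\}. \tag{4}$$

**Remark 1.** The other algorithm of [1] fits unknowns $(P,L_1,L_2)$. The invertible substitution $L_K^THL_K=P$, $H_{xu}=\gamma^2L_1$, $H_{uu}=R+\gamma^2L_2$ turns its residuals into a constant multiple of those in (3). The results below therefore cover both algorithms.

## III. The Fastest Rate for Any Linear Controller

### A. The Constant $\Gamma$

A *path of length $k$ from $x$ to $x'$* is a sequence $\xi_1,\dots,\xi_k\in\mathbb R^{n+m}$ with
$$E\xi_1=x,\qquad E\xi_{i+1}=M\xi_i\ \ (i<k),\qquad M\xi_k=x'.$$
Any two states are joined by a path of length $\nu$.

Let $\mathcal N$ be the subspace of vectors $\Pi\xi_\nu$ arising from paths of length $\nu$ from $0$ to $0$. For paths from $x$ to $0$, the vectors $\Pi\xi_\nu$ form a coset of $\mathcal N$. Let $Gx$ be its element of least norm. Then $G$ is linear and its range lies in $\mathcal N^\perp$.

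Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $G$, with $\sigma_2=0$ if $n=1$. Define
$$\Gamma=\frac{\sigma_1+\sigma_2}{2}.$$
We have $\Gamma=0$ exactly when every state can be steered to zero in $\nu-1$ steps. By the minimality of $\nu$, this cannot happen if $A$ is nonsingular.

### B. Two Lemmas on Omitted Values

Let $\mathcal R=(-\infty,-1]\cup[1,\infty)$. The first lemma is standard.

**Lemma 1.** Let $f$ be analytic in the unit disk, with $f(0)=0$ and no value in $\mathcal R$. Then $|f_k|\le2^{k+1}$ for all $k$, and
$$\big|f_\nu/2+\pi_\nu(f_1,\dots,f_{\nu-1})\big|\le1, \tag{5}$$
where $\pi_\nu$ is a polynomial that does not depend on $f$ and vanishes at zero.

*Proof.* The map $\omega\mapsto2\omega/(1+\omega^2)$ takes the unit disk conformally onto $\mathbb C\setminus\mathcal R$. Thus $f=2\omega/(1+\omega^2)$ for an analytic $\omega$, and $|\omega(\zeta)|\le|\zeta|$ by the Schwarz lemma. On $|\zeta|=1/2$ we get $|f|\le4/3$, and Cauchy's estimate gives the first claim. Near zero, $\omega=f/2+f^3/8+\cdots$, so (5) is the bound $|\omega_\nu|\le1$. $\Box$

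The second lemma reduces a real matrix perturbation to this scalar situation.

**Lemma 2.** Let $T\in\mathbb C^{2\times2}$ satisfy $\det(I-\Omega T)\ne0$ for every real contraction $\Omega$. Then $1+\det T\neq0$ and
$$\frac{\operatorname{tr}T}{1+\det T}\notin\mathcal R.$$

*Proof.* Define a real-affine map $\ell:\mathbb R^2\to\mathbb C$ by
$$\ell(\alpha,\beta)=1+\det T-\alpha\operatorname{tr}T-\beta(T_{12}-T_{21}).$$
If $\Omega$ is the rotation through $\vartheta$, then $\det(I-\Omega T)=\ell(\cos\vartheta,\sin\vartheta)$. The real contractions form a convex set on which this determinant does not vanish. So $\ell$ has no zero on the unit circle, and its winding number there is zero.

Suppose that $\ell$ vanishes inside the circle. If its linear part is singular, it vanishes on a line, which meets the circle. If its linear part is invertible, the winding number is $\pm1$. Both are impossible. Hence $\ell(\alpha,0)\ne0$ for $|\alpha|\le1$, which is the claim. $\Box$

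### C. The Optimal Rate

**Theorem 1.** Under Assumptions 1 and 2,
$$\lim_{\varepsilon\to0}\frac{r_*(\varepsilon)^\nu}{\varepsilon}=\Gamma.$$
The lower bound already holds for the record $Y=MZ$.

*Proof.* Fix $\tau>0$ and put $r=(\tau\varepsilon)^{1/\nu}$.

*1) Lower bound.* We may assume $\Gamma>0$. Suppose that, along a sequence $\varepsilon\to0$, there are controllers with $r(\mathcal C,MZ)<r$. We show that $\tau\ge\Gamma$.

Run the closed loop of $M$ from the state $x$, with zero controller state. Let $\Phi_kx$ be the state-input vector at time $k-1$. The series $\Phi(z)=\sum_{k\ge1}\Phi_kz^{-k}$ converges for $|z|\ge r$. Replacing $M$ by $M+\Delta$ multiplies the closed-loop characteristic polynomial by $\det(I-\Delta\Phi(z))$.

Define $T(\zeta)=\varepsilon\Pi\Phi(r/\zeta)$, whose coefficients $T_k=\varepsilon r^{-k}\Pi\Phi_k$ are real. By (2),
$$\det(I-\Omega T(\zeta))\ne0\quad\text{for }|\zeta|\le1\text{ and all real contractions }\Omega. \tag{6}$$
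Taking $\Omega$ of rank one shows that $g^TT(\zeta)g'$ omits $\mathcal R$ for all real unit vectors $g,g'$. Lemma 1 gives
$$\|T_k\|\le2^{k+1}, \tag{7}$$
whatever the order and gain of the controller.

Let $\Xi$ be the orthogonal projector onto $\mathcal N^\perp$, and let $k\le\nu$. A path of length $k$ from $0$ to $0$ can be padded with initial zeros to length $\nu$, so it satisfies $\Xi\Pi\xi_k=0$. By linearity, there are fixed matrices $C_k,D_k$ such that
$$\Xi\Pi\xi_k=C_kx+D_kx'$$
on every path of length $k$ from $x$ to $x'$. Taking $k=\nu$ and $x'=0$ shows that $C_\nu=G$.

Apply this identity to the path $\Phi_1x,\dots,\Phi_kx$, which ends at $E\Phi_{k+1}x$. The result is
$$\Xi T_k=\tau^{-1}r^{\nu-k}C_k+rD_kE\Pi^{-1}T_{k+1}.$$
Together with (7), this gives
$$\Xi T_k\to0\quad(k<\nu),\qquad \Xi T_\nu\to G/\tau. \tag{8}$$

If $\sigma_2>0$, let $U$ and $U'$ contain the two leading left and right singular vectors of $G$. Then $\Xi U=U$. The $2\times2$ function $T'=U^TTU'$ inherits (6), so by Lemma 2 the function
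$$f=\frac{\operatorname{tr}T'}{1+\det T'}$$
is analytic and omits $\mathcal R$. The coefficients of $\det T'$ up to order $\nu$ involve only $T'_1,\dots,T'_{\nu-1}$, so they tend to zero. If $\sigma_2=0$, take instead $f=g^TTg'$, where $g,g'$ are the leading singular vectors.

In both cases, (8) gives $f_k\to0$ for $k<\nu$ and $f_\nu\to2\Gamma/\tau$. Now (5) yields $\Gamma/\tau\le1$.

*2) Upper bound.* Let $\tau>\Gamma$. We first find a real polynomial $h(s)=s\psi(s)$, with $\psi(0)=1$, such that
$$\det(I-h(s)\Omega G)\neq0\quad\text{for }|s|\le1/\tau\text{ and all real contractions }\Omega. \tag{9}$$
If $\Gamma=0$, take $h(s)=s$. Otherwise, note that nonreal eigenvalues of $\Omega G$ come in conjugate pairs. By Weyl's product inequality, all eigenvalues lie in
$$\Lambda=[-\sigma_1,\sigma_1]\cup\{\lambda:|\lambda|^2\le\sigma_1\sigma_2\}.$$
On the Riemann sphere, $\lambda\mapsto\lambda+\sigma_1\sigma_2/\lambda$ maps the complement of $\Lambda$ conformally onto the complement of $[-2\Gamma,2\Gamma]$. The map $s\mapsto1/s+\Gamma^2s$ takes $|s|<1/\Gamma$ onto the same set. Composing the second map with the inverse of the first gives a function $\lambda(s)\notin\Lambda$.

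The function $1/\lambda(s)=s+O(s^2)$ is analytic for $|s|<1/\Gamma$, has real coefficients, and satisfies (9). By compactness, so does a Taylor polynomial $h$ of sufficiently high degree.

Next, choose paths of length $\nu$ depending linearly on $x$: a path $(\Theta_kx)$ from $x$ to $0$ with $\Pi\Theta_\nu=G$, and a path $(\Psi_kx)$ from $0$ to $x$.

Let $Y$ satisfy (1), so that $\hat M=M+O(\varepsilon)$. For small $\varepsilon$, the $\nu$-step reachability matrix of $\hat M$ has a uniformly bounded right inverse. Correcting the inputs by $O(\varepsilon)$ therefore gives paths for $\hat M$ with the same endpoints, and with coefficients $\hat\Theta_k=\Theta_k+O(\varepsilon)$ and $\hat\Psi_k=\Psi_k+O(\varepsilon)$. The sums $\hat\Theta(z)=\sum_k\hat\Theta_kz^{-k}$ and $\hat\Psi(z)=\sum_k\hat\Psi_kz^{-k}$ satisfy
$$(zE-\hat M)\hat\Theta=I,\qquad (zE-\hat M)\hat\Psi=-z^{-\nu}I.$$
With $s=\varepsilon z^{-\nu}$, define
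$$\Phi(z)=\psi(s)\hat\Theta(z)+\varepsilon\,\frac{\psi(s)-1}{s}\,\hat\Psi(z).$$
This is a finite sum $\sum_{k\ge1}\Phi_kz^{-k}$ with $(zE-\hat M)\Phi=I$. In other words, $E\Phi_1=I$ and $E\Phi_{k+1}=\hat M\Phi_k$.

As in [19], let the controller store past values of a signal $v$ and determine $v(t)$ and $u(t)$ from
$$\begin{bmatrix}x(t)\\u(t)\end{bmatrix}=\sum_{k\ge1}\Phi_kv(t-k+1).$$
On the plant $\hat M+\Delta$, the closed loop becomes $v(t+1)=\Delta\sum_k\Phi_kv(t-k+1)$. Its nonzero eigenvalues are the zeros of $\det(I-\Delta\Phi(z))$.

For $|z|\ge r$ we have $|s|\le1/\tau$ and
$$\varepsilon\Pi\Phi(z)=h(s)G+O(r),$$
uniformly in $z$ and $Y$. The determinant in (9) is bounded away from zero. So for small $\varepsilon$, no plant in (2) has a closed-loop eigenvalue in $|z|\ge r$. Hence $r_*(\varepsilon)^\nu\le\tau\varepsilon$. $\Box$

**Remark 2.** For one full real block, quadratic stability is equivalent to the small-gain condition [20]. Suppose that a common quadratic Lyapunov function, as in [9], certifies the rate $r$ in part 1). Then $\|T(\zeta)\|\le1$ on the disk, so $\|T_\nu\|\le1$, and (8) gives $\tau\ge\sigma_1$. Such certificates miss the optimum whenever $\sigma_2<\sigma_1$.

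**Remark 3.** Let $m=1$, so that $\nu=n$. Let $K_{\rm d}$ be the unique gain for which $F_{\rm d}=A-BK_{\rm d}$ is nilpotent. Paths of length $n$ are determined by their endpoints, so $G=\Pi L_{K_{\rm d}}F_{\rm d}^{\,n-1}$. This matrix has rank at most one, and $\Gamma=\sigma_1/2$.

## IV. Damped Policy Iteration With Inexact Data

### A. A Squared Bound on the Spectral Radius

For $M$ of full row rank and $S\succ0$, define the continuous function
$$\kappa(M,S)=\max_{y\in\mathbb C^n\setminus\{0\}}\frac{\|S^{-1/2}E^Ty\|}{\|S^{-1/2}M^Ty\|}.$$
Assumption 1 gives full row rank for the true plant. Write $\kappa=\kappa(M,\bar Q)$.

**Lemma 3.** Let $M$ be any plant of full row rank. Suppose that $S\succ0$, $P\succeq0$, and
$$H=S+\gamma^2M^TPM,\qquad K=H_{uu}^{-1}H_{ux},\qquad P=L_K^THL_K.$$
Then $\rho(ML_K)\le\kappa(M,S)\gamma^{-2}$.

*Proof.* We have $P\succ0$ and $P=L_K^TSL_K+\gamma^2F_K^TPF_K$. Let $F_Kx=\lambda x$ with $x\ne0$. Then $t=\gamma\lambda$ satisfies $|t|<1$. Put
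$$y=Px,\qquad \alpha=S^{-1/2}E^Ty,\qquad \beta=\gamma S^{-1/2}M^Ty.$$
Let $p=\alpha-t\beta$ and $q=\beta-\bar t\alpha$. Since $HL_K=E^TP$, we get $p=S^{1/2}L_Kx$. Therefore $q^*p=y^*(\gamma F_K-tI)x=0$.

Also, $(1-|t|^2)\alpha=p+tq$ and $(1-|t|^2)\beta=q+\bar tp$. By orthogonality,
$$(1-|t|^2)^2\big(\|\alpha\|^2-|t|^2\|\beta\|^2\big)=(1-|t|^4)\|p\|^2\ge0.$$
Thus $|t|\le\|\alpha\|/\|\beta\|\le\kappa(M,S)/\gamma$. $\Box$

### B. Data Errors as a Change of Weights

For $\gamma\rho(F_K)<1$, let
$$V_{K,\gamma}=\sum_{i\ge0}\gamma^{2i}(F_K^i)^TQ_KF_K^i$$
be the true damped cost, and write $V^j=V_{K^j,\gamma_j}$. Define the linear map
$$e(P)=\big(y_k^TPy_k-(MX_k)^TPMX_k\big)_{k=1}^N.$$
For $\varepsilon\le1$, it satisfies $\|e(P)\|=O(\varepsilon\|P\|)$. With $P=L_K^THL_K$ and $S=H-\gamma^2M^TPM$, the residual vector in (3) is
$$\mathcal X(S-\bar Q)-\gamma^2e(P). \tag{10}$$
The next lemma says that an inexact evaluation is an exact one for the true plant with slightly different weights.

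**Lemma 4.** There is a constant $C_1$, depending only on $M,Z,\bar Q$, with the following property. Suppose that $\varepsilon\le1$, $\gamma\rho(F_K)<1$, and $C_1\varepsilon\gamma^2\|V_{K,\gamma}\|\le\theta<1$. Then (3) has a unique minimizer, and
$$(1-\theta)\bar Q\preceq S\preceq(1+\theta)\bar Q,\qquad 0\prec P\preceq(1+\theta)V_{K,\gamma}.$$

*Proof.* See Appendix A. $\Box$

Let $\mathcal B(V)=\min_KL_K^T(\bar Q+\delta^2M^TVM)L_K$ be the Bellman operator at damping $\delta$. It is monotone, and $\mathcal B(bV)\preceq b\mathcal B(V)$ for $b\ge1$. Steering to zero in $\nu$ steps avoids any terminal cost. Hence, for a constant $C_0$ depending only on $M$ and $\bar Q$,
$$\mathcal B^\nu(V)\preceq C_0\delta^{2\nu-2}I\qquad\text{for all }V\succeq0,\ \delta\ge1. \tag{11}$$

**Lemma 5.** There is $c'>0$, depending only on $M,Z,\bar Q$, with the following property. Let $\varepsilon\delta^{2\nu}\le c'$ and $0\le\theta\le c'$. Suppose that Algorithm 1 is well defined and that, for all large $j$, we have $\gamma_j=\delta$, $H^j\succ0$, $\delta\rho(F_{K^j})<1$, and
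$$V^{j+1}\preceq\frac{1+\theta}{1-\theta}\,\mathcal B(V^j). \tag{12}$$
Then $K^j$ and $H^j$ converge.

*Proof.* See Appendix B. $\Box$

### C. The Overall Guarantee

**Theorem 2.** Under Assumptions 1 and 2, there is $c>0$, depending only on $M,Z,\bar Q,a,\gamma_0$, such that the following hold whenever $\delta\ge1$, $\varepsilon\delta^{2\nu}\le c$, and $Y$ satisfies (1).

1. Algorithm 1 is well defined, with $H^j\succ0$ and $\rho(A-BK^j)<1/\gamma_j$. It reaches $\gamma_j=\delta$ in finitely many steps.
2. The gains converge to a limit $K^\infty$ with $r(K^\infty,Y)\le2\kappa\delta^{-2}$.

In particular, for $0<\varepsilon\le c$, the choice $\delta=(c/\varepsilon)^{1/(2\nu)}$ gives
$$r(K^\infty,Y)\le2\kappa(\varepsilon/c)^{1/\nu}.$$

*Proof.* We begin with statement 1). Using zero inputs, choose $C_2\ge C_0$, independent of $\delta$, such that $\mathcal B^i(V^0)\preceq C_2\delta^{2\nu-2}I$ for $0\le i<\nu$. Set
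$$b=\frac2{1-a},\qquad \bar v=b^\nu C_2\delta^{2\nu-2},\qquad \theta=C_1\varepsilon\delta^2\bar v=O(c).$$
Take $c\le1$ so small that $1+\theta\le b(1-a-2\theta)$.

We prove by induction that $\gamma_j\rho(F_{K^j})<1$ and $\|V^j\|\le\bar v$. Both hold for $j=0$. Assume that they hold up to $j$, and apply Lemma 4 with $\theta_j=\theta\gamma_j^2/\delta^2$. It gives
$$0\prec H^j\preceq(1+\theta)(\bar Q+\delta^2M^TV^jM).$$
Write $F=F_{K^{j+1}}$, $Q_+=Q_{K^{j+1}}$, and $P'=L_{K^{j+1}}^TH^jL_{K^{j+1}}$. Since $K^{j+1}$ minimizes $L_K^TH^jL_K$, we have $P'\preceq(1+\theta)\mathcal B(V^j)$ and
$$(1-\theta_j)Q_++\gamma_j^2F^TP'F\preceq P'\preceq P^j. \tag{13}$$

By convexity, (4) gives $\gamma_{j+1}^2/\gamma_j^2-1\le a\mu_j$. The left side is also at most $\delta^2/\gamma_j^2$. From (13),
$$(\gamma_{j+1}^2-\gamma_j^2)F^TP'F\preceq\Big(\frac{\gamma_{j+1}^2}{\gamma_j^2}-1\Big)(P^j-Q_++\theta_jQ_+)\preceq(a+\theta)Q_+.$$
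Adding this to (13) yields
$$(1-a-2\theta)Q_++\gamma_{j+1}^2F^TP'F\preceq P'.$$
Hence $\gamma_{j+1}\rho(F)<1$ and $V^{j+1}\preceq P'/(1-a-2\theta)\preceq b\mathcal B(V^j)$. Iterating this inequality $\min\{j+1,\nu\}$ times, and using (11) or the choice of $C_2$, gives $\|V^{j+1}\|\le\bar v$. The induction is complete.

By Lemma 4 and (13), $P^j$ and $Q_+$ are bounded in $j$. So $\mu_j$ is bounded away from zero, and $\gamma_j$ reaches $\delta$.

We turn to statement 2). Once $\gamma_j=\delta$, (13) gives (12). For small $c$, Lemma 5 provides limits $K^\infty$, $H$, and $P=L_{K^\infty}^THL_{K^\infty}$. They satisfy $K^\infty=H_{uu}^{-1}H_{ux}$ and $\|P\|\le2\bar v$.

Every consistent plant has $\|M'-M\|\le2\varepsilon\|\Pi\|$. Therefore
$$S'=H-\delta^2M'^TPM'=\bar Q+O(\theta)+O(\varepsilon\delta^2\bar v)=\bar Q+O(c).$$
For small $c$, the plant $M'$ has full row rank, $S'\succ0$, and $\kappa(M',S')\le2\kappa$. Lemma 3, applied to $M'$ and $S'$, completes the proof. $\Box$

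**Remark 4.** If $\Gamma>0$, Theorems 1 and 2 match in order. Neither model identification nor controller memory can improve the exponent $1/\nu$ reached by damped PI. We do not claim that damped PI attains the constant $\Gamma$.

## V. Failure of the Positivity Test at Larger Damping

The analysis in [1] maintains two properties at each step: the fitted $P$ is positive definite, and $\rho(A-BK)<1/\gamma$. We now construct errors that make them incompatible.

**Theorem 3.** Let Assumptions 1 and 2 hold with $m=1$ and the minimal length $N=(n+1)(n+2)/2$. Suppose that $u_k\ne-K_{\rm d}x_k$ for all $k$. Then there is a constant $C$ such that, for every small $\varepsilon>0$, some record satisfying (1) has the following property. If
$$\gamma\ge C\varepsilon^{-1/(2n)}\qquad\text{and}\qquad\rho(A-BK)<1/\gamma,$$
then either the minimizer of (3) is not unique, or its matrix $P=L_K^THL_K$ is not positive definite.

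*Proof.* By controllability, $F_{\rm d}$ is similar to one nilpotent Jordan block. Let $q$ be a unit vector spanning its left kernel. Controllability also gives $q^TB\ne0$, so
$$q^TMX_k=(q^TB)(u_k+K_{\rm d}x_k)\neq0.$$
Choose
$$w_k=c_0\varepsilon\,\frac{\|X_k\|^2}{q^TMX_k}\,q,$$
with a constant $c_0>0$ small enough for (1).

The map $\mathcal X$ is now bijective. Put $\mathcal E=\mathcal X^{-1}\circ e$. Then $\mathcal E=\varepsilon\mathcal E_1+O(\varepsilon^2)$, where $\mathcal E_1$ is a fixed linear map with $\mathcal E_1(qq^T)=2c_0I$.

Suppose that $\gamma\ge\varepsilon^{-1/(2n)}$, $\gamma\rho(F_K)<1$, and (3) has a unique minimizer with $P\succ0$. The regression is square and nonsingular, so (10) vanishes. Thus
$$P=Q_K+\gamma^2F_K^TPF_K+\gamma^2L_K^T\mathcal E(P)L_K. \tag{14}$$

Let $\varepsilon\to0$. The following limits are uniform over such $\gamma$ and $K$. The characteristic polynomial of $F_K$ tends to $z^n$. Since $K$ is an affine function of its coefficients, $K\to K_{\rm d}$. By (14), the matrix $\hat P=P/\|P\|$ satisfies
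$$\|F_K^T\hat PF_K\|=O(\gamma^{-2}+\varepsilon)\to0.$$
Every limit point of $\hat P$ is positive semidefinite, has norm one, and annihilates the range of $F_{\rm d}$. Hence $\hat P\to qq^T$.

For small $\varepsilon$, it follows that $\mathcal E(P)\succeq c_0\varepsilon\|P\|I$. Since $L_K^TL_K\succeq I$, (14) gives
$$P\succeq c_0\varepsilon\gamma^2\|P\|I+\gamma^2F_K^TPF_K.$$
Substitute this inequality into itself $n-1$ times and take norms. We obtain
$$1\ge c_0\varepsilon\gamma^{2n}\|F_K^{n-1}\|^2.$$
Because $F_K^{n-1}\to F_{\rm d}^{\,n-1}\ne0$, the product $\varepsilon\gamma^{2n}$ is bounded by a constant. $\Box$

**Remark 5.** In this setting, the smallest bound $1/\gamma$ that the test correctly certifies has worst-case order $\varepsilon^{1/(2n)}$. This is the square root of the order that Theorem 2 guarantees for the learned gain. In (14), the error acts like multiplicative noise whose *variance* is of order $\varepsilon$.

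## VI. Example

The constants can be computed by hand for the plant of [1]:
$$A=\begin{bmatrix}-1&0.5\\1.5&1.2\end{bmatrix},\qquad B=\begin{bmatrix}2\\1.6\end{bmatrix},\qquad Q=6I_2,\qquad R=1.$$
Here $\nu=2$ and $K_{\rm d}=[-2.2\ \ \ 4.22]/11.76$. For samples with $ZZ^T=I_3$, Remark 3 gives
$$G=\frac1{11.76}\begin{bmatrix}-1.6\\4.6\\-1.95\end{bmatrix}\begin{bmatrix}4.6&1.6\end{bmatrix},\qquad \sigma_1\approx2.173,\qquad\sigma_2=0.$$
Thus $r_*(\varepsilon)/\sqrt\varepsilon$ tends to about $1.04$. Common quadratic Lyapunov certificates cannot bring this ratio below about $1.47$.

Also, $\kappa^{-2}=\sigma_{\min}(AA^T+6BB^T)\approx3.589$. With exact data, Lemma 3 therefore gives $\rho(A-BK^\infty)\le0.528\,\delta^{-2}$. At $\delta=10$ this is $0.00528$, compared with the bound $0.1$ from [1].

## VII. Conclusion

For a fixed controllable plant and fixed, sufficiently rich samples, we determined the small-error limit of the rate that linear time-invariant controllers can guarantee. Damped PI attains the optimal order when $\Gamma>0$, because its spectral radius is $O(\delta^{-2})$. For single-input plants and generic minimal records, its positivity test certifies only order $\varepsilon^{1/(2n)}$ in the worst case. Time-varying and adaptive controllers are not covered. The sharp constant for static multi-input gains and a multi-input version of Theorem 3 remain open.

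## Appendix A: Proof of Lemma 4

The matrices $L_KM$ and $F_K$ have the same nonzero eigenvalues. Hence
$$H\mapsto S=H-\gamma^2(L_KM)^TH(L_KM)$$
is a bijection of the symmetric matrices, and
$$P=\sum_{i\ge0}\gamma^{2i}(F_K^i)^TL_K^TSL_KF_K^i. \tag{15}$$
This expression is monotone in $S$, so $\|P\|\le\|S\|\,\|V_{K,\gamma}\|/\sigma_{\min}(\bar Q)$. The linear map $\mathcal D(S)=\gamma^2e(P)$ thus has norm $O(\varepsilon\gamma^2\|V_{K,\gamma}\|)$.

By Assumption 2, $\|\mathcal X(S)\|\ge\chi\|S\|$ for some $\chi>0$. For large $C_1$, the hypothesis gives $\|\mathcal D\|\le\chi/2$. The residual (10) equals
$$(\mathcal X-\mathcal D)(S-\bar Q)-\mathcal D(\bar Q).$$
Its minimizer is unique, and there $(\mathcal X-\mathcal D)(S-\bar Q)$ is an orthogonal projection of $\mathcal D(\bar Q)$. Therefore $\|S-\bar Q\|\le2\|\mathcal D\|\,\|\bar Q\|/\chi$. For large $C_1$, this is at most $\theta\sigma_{\min}(\bar Q)$. The bounds on $P$ follow from (15).

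## Appendix B: Proof of Lemma 5

All constants in this proof are independent of $\delta\ge1$.

*1) Uniform stability.* Let $P_*=\mathcal B(P_*)$ be the optimal damped cost and $K_*$ its gain. Put
$$H_*=\bar Q+\delta^2M^TP_*M,\qquad \bar F=\delta P_*^{1/2}F_{K_*}P_*^{-1/2}.$$
By (11), $\|P_*\|\le C_0\delta^{2\nu-2}$. The Lyapunov equation gives $\|\bar F\|^2\le1-\sigma_{\min}(Q)/\|P_*\|$, and Lemma 3 gives $\rho(\bar F)\le\kappa/\delta$.

Using the first bound for $\delta\le2\kappa$ and the second otherwise, we get $\rho(\bar F)\le\bar\rho$ for a constant $\bar\rho<1$. The contractions with spectral radius at most $\bar\rho$ form a compact set. Their powers therefore decay at a uniform geometric rate.

*2) Entry into a small ball.* Let $R_*=(H_*)_{uu}$, and define
$$D^j=R_*^{1/2}(K^j-K_*)P_*^{-1/2},\qquad O^j=P_*^{-1/2}V^jP_*^{-1/2}-I.$$
For large $j$, optimality gives $V^j\succeq P_*$. Hence $V^j\succeq L_{K^j}^TH_*L_{K^j}$, which says that $(D^j)^TD^j\preceq O^j$.

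Let $\eta=(1+\theta)/(1-\theta)$. Using the gain $K_*$ to bound $\mathcal B$ in (12) gives
$$O^{j+1}\preceq(\eta-1)I+\eta\bar F^TO^j\bar F.$$
For small $\theta$, part 1) implies $\limsup_j\|D^j\|^2=O(\theta)$.

*3) Contraction in the ball.* Set
$$J=\begin{bmatrix}P_*^{1/2}&0\\R_*^{1/2}K_*&R_*^{1/2}\end{bmatrix},\qquad \Upsilon=J^{-1},\qquad \bar M=\delta P_*^{1/2}M\Upsilon.$$
Then $J^TJ=H_*$ and $JL_{K^j}=L_{D^j}P_*^{1/2}$. Moreover,
$$\Upsilon^T\bar Q\Upsilon+\bar M^T\bar M=I,\qquad \rho(\bar ML_0)\le\bar\rho. \tag{16}$$
Let $\mathcal K$ be the set of all pairs $(\bar M,\Upsilon)$ satisfying (16), with $\Upsilon$ allowed to be singular. This set is compact. Define also $\bar e(P)=\delta^2e(P_*^{1/2}PP_*^{1/2})$, which has norm $O(\varepsilon\delta^{2\nu})$.

Write $H=J^T\bar HJ$. One step of the algorithm from $D=D^j$ then reads as follows. For symmetric $S$, let $\bar H$ solve
$$\bar H=\Upsilon^TS\Upsilon+\bar M^TL_D^T\bar HL_D\bar M.$$
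Choose $S$ to minimize $\|\mathcal X(S-\bar Q)-\bar e(L_D^T\bar HL_D)\|$, and set $D^+=\bar H_{uu}^{-1}\bar H_{ux}$.

If $\bar e=0$, then $S=\bar Q$, and (16) gives
$$\bar H-I=\bar M^T\big(D^TD+L_D^T(\bar H-I)L_D\big)\bar M.$$
So $\bar H=I+O(\|D\|^2)$ and $D^+=O(\|D\|^2)$ for small $D$.

On the compact set $\{D=0,\ \bar e=0\}\times\mathcal K$, the Lyapunov operator, the least-squares normal matrix, and $\bar H_{uu}$ are all invertible. Thus $\bar H$ and $D^+$ are smooth functions of $(D,\bar e,\bar M,\Upsilon)$ near this set. Both $D^+$ and $\partial D^+/\partial D$ vanish on it.

By compactness, there is $d>0$ such that, for uniformly small $\|\bar e\|$, the map $D\mapsto D^+$ is $1/2$-Lipschitz on $\|D\|\le d$ and moves zero by at most $d/2$. It is therefore a contraction of this ball into itself. For small $c'$, part 2) shows that the iterates enter the ball. Hence $D^j$ converges, and so do $K^j$ and $H^j$.
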